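# Consensus of Weights without Consensus of Networks: Critical Step-Size Exponents in Distributed Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training of deep neural networks is usually certified by showing that the workers' weights reach consensus under a diminishing step-size. This paper asks whether the workers then compute the same function. We study the method of Pham and Ahn, which combines gossip with stale pipelined gradients, on $L$-layer ReLU and linear networks with step-sizes of order $t^{-\alpha}$. The answer changes at $\alpha=1-1/L$. Above this exponent, small step-sizes make the networks agree, with no assumption of bounded weights or gradients. Below it, the consensus error can vanish while every worker's loss on the full dataset tends to infinity. We also classify the limits. If a run settles with $m\ge1$ layers pointing in different directions on different workers, then $\alpha=1-m/L$ exactly, and the limit is a critical point of an explicit multi-task objective. Conversely, nondegenerate local minimizers of this objective attract the method under a condition on the staleness. In particular, for $L\ge3$, Robbins–Monro step-sizes and exact gradients can lead to weight consensus, different limit networks, and a diverging gradient at the averaged weights.

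## 1. Introduction

Large deep neural networks (DNNs) are trained by dividing both the data and the layers among many agents. Pham and Ahn (2025) arrange the agents in a grid. Each row runs the fully decoupled backpropagation algorithm of Zhuang et al. (2022) on its own data. Each column averages the weights of one module by gossip. Their Theorem 4.7 shows that, when $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, the consensus error vanishes and the averaged weights approach stationarity. Their experiments monitor the same error, layer by layer.

Such guarantees are standard in decentralized optimization. Zeng and Yin (2018) obtain consensus for step-sizes of order $t^{-\alpha}$ with any $\alpha\in(0,1]$. Both analyses assume bounded and globally Lipschitz gradients, which multilayer networks generally do not have. Choi and Kim (2022) treat diminishing step-sizes for a strongly convex total cost. Hong et al. (2020) show that decentralized methods can diverge without global smoothness. For a fixed step-size, gossip solves a penalized problem (Yuan et al., 2016), which can be read as multi-task learning (Wang et al., 2018), and Xu et al. (2026) study personalization that arises from the graph and the data. Under the usual assumptions, a diminishing step-size removes the resulting bias.

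Other work uses the layered structure of the model. Gradient flow conserves differences of squared layer norms (Du et al., 2018). Zhu et al. (2018) use the identity behind this law to prove exact consensus in matrix factorization when one factor is private by design. The closest dynamical result is due to Collins et al. (2022). For federated averaging with a fixed step-size $\eta$ on a two-layer linear network, they show that a suitably initialized first layer stays at scale $\eta^{-1/2}$ while local steps make the heads diverse. Lim et al. (2025) find that federated averaging implicitly increases the dispersion of local gradients. These works do not determine which diminishing step-sizes make gossiping networks agree.

This paper addresses that question. The difficulty is that a DNN is unchanged when one layer is shrunk and another is enlarged. A small disagreement in the shrunken layer can therefore carry a large disagreement in the output. Gossip can produce this situation by itself. The contributions are the following.

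- We show that $1-1/L$ is the critical exponent for agreement of the networks. The positive result holds for all widths, connected graphs, pipeline depths and mini-batch sequences.
- We prove that a run can settle on different networks only if $\alpha L$ is an integer. In that case $\alpha$ is exactly the fraction of layers that end up shared.
- We identify the objective that the method then solves, prove that its nondegenerate local minimizers attract, and realize every exponent $1-m/L$ in an example.

Two tools are borrowed. Exchanging a step-size schedule for weight decay by a time-dependent rescaling follows Li and Arora (2020). Absorbing staleness into a Lyapunov function with past increments follows Sun et al. (2017).

Section 2 gives the background and Section 3 describes the method and its rescaling. Section 4 states the results, Section 5 works out examples, and Section 6 concludes. The proofs are in the appendices.

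### Notations

Norms and inner products of weights and gradients are Euclidean (Frobenius). For matrices acting on them, we use the operator norm. The all-ones vector is $\mathbf 1$. An $S\times S$ matrix acts on a stack of $S$ blocks through its Kronecker product with the identity. A stack is *in consensus* if its blocks are equal. The letter $C$ denotes constants that may change from line to line.

## 2. Background

### 2.1 DNN training

We consider networks with $L\ge2$ layers and no biases,
$$\mathcal A(\xi,W)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\xi)),$$
where $\sigma$ is the ReLU or the identity. The data are divided into $S\ge2$ subsets of equal size. Let $\Psi_s(W)$ be the average of the loss $\phi(\mathcal A(\xi,W),\nu)$ over the samples $(\xi,\nu)$ of subset $s$. The training objective is $\Psi=\frac1S\sum_s\Psi_s$.

### 2.2 Backpropagation and rescaling

Multiplying the layers by positive numbers with product one leaves $\mathcal A$ unchanged. Let $p=\mathcal A(\xi,W)$, and let $g_l$ be the gradient of the loss on one sample that backpropagation returns for layer $l$, with any choice of $\sigma'(0)\in[0,1]$. Since $\sigma(z)=\sigma'(z)z$,
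$$\langle W_l,g_l\rangle=\langle p,\nabla\phi(p,\nu)\rangle\quad\text{for every } l,\qquad \|g_l\|\le\|\nabla\phi(p,\nu)\|\,\|\xi\|\prod_{j\ne l}\|W_j\|. \tag{1}$$
Weights are called *smooth* if $\sigma$ is the identity, or if no hidden pre-activation vanishes on the relevant training inputs. Near such weights, backpropagation returns the true gradient.

### 2.3 Communication graphs

The layers are divided into $K$ consecutive modules, and $k(l)$ is the module of layer $l$. Each module has its own connected graph on $\{1,\dots,S\}$. We write $P_l$ for the mixing matrix of module $k(l)$. It is symmetric and doubly stochastic, and
$$\gamma=\max_l\big\|P_l-\tfrac1S\mathbf 1\mathbf 1^T\big\|<1 .$$
When $P_l$ is positive definite, we put $M_l=P_l^{-1}-I$. This matrix is positive semidefinite, and its kernel consists of the stacks in consensus.

## 3. Distributed training

### 3.1 The method with stale gradients

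In the method of Pham and Ahn, mini-batch $t$ passes through module $k$ at iteration $t+k-1$. Let $W_s(t)$ be the network that this mini-batch meets in data-group $s$. Let $x_l(t)$ be the stack of the $l$-th layers of $W_1(t),\dots,W_S(t)$. Let $g_l(t)$ be the corresponding stack of mini-batch average gradients, with $g_l(t)=0$ for $t<0$. After absorbing a factor $1/S$ into the step-size, the method reads
$$x_l(t+1)=P_l\big(x_l(t)-\eta_{l,t}\,g_l(t-D_l)\big),\qquad D_l=2(K-k(l)),\qquad \eta_{l,t}=\eta_{t+k(l)-1}. \tag{2}$$
For $K=1$, this is ordinary decentralized gradient descent in adapt-then-combine form. Throughout,
$$\eta_t=c\,n^{-\alpha},\qquad n=t+t_0,\qquad c>0,\quad t_0\ge1,\quad 0<\alpha\le1 .$$
We often use the inequalities $\eta_{t+j}\le\eta_t\le(1+j)\eta_{t+j}$ for $j\ge0$. The initialization is *common* if all data-groups start from the same weights.

### 3.2 Two measures of disagreement

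Let $W^{avr}(t)=\frac1S\sum_sW_s(t)$, and let $\delta_l(t)$ be the deviation of $x_l(t)$ from its average over $s$. We compare
$$\delta(t)=\max_l\|\delta_l(t)\|,\qquad \Delta(t)=\max_{s,r}\sup_{\|\xi\|\le1}\big\|\mathcal A(\xi,W_s(t))-\mathcal A(\xi,W_r(t))\big\| .$$
The first is the usual consensus error. The second is the disagreement of the networks.

The following informal picture explains the results. Gossip removes norm from a layer on which the workers disagree, and the gradient restores it. By (1), the gradient adds the same amount of squared norm to every layer. A layer in consensus keeps this gain, so its squared norm grows like $\sum_{\tau<t}\eta_\tau\asymp t^{1-\alpha}$. A disputed layer stays where the two effects balance, at a squared norm of order $t^{-\alpha}$. With $m$ disputed layers, the output has order one when $(L-m)(1-\alpha)=m\alpha$, that is, when $\alpha=1-m/L$.

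### 3.3 Rescaled weights and the multi-task objective

Fix a set $\mathcal Q$ of $m$ *private* layers, where $1\le m\le L-1$, and call the other layers *shared*. Let $\alpha=1-m/L$ and define
$$\hat x_l(t)=\omega_l(t)\,x_l(t),\qquad \omega_l(t)=\begin{cases}n^{\alpha/2},& l\in\mathcal Q,\\ n^{-(1-\alpha)/2},& l\notin\mathcal Q.\end{cases}$$
The factors have product one, so $\hat x(t)$ and $x(t)$ represent the same $S$ networks.

Put $F(x)=\sum_s\Psi_s(W_s)$. With exact gradients at smooth weights, $g_l(t)=\omega_l(t)\nabla_lF(\hat x(t))$. For $t\ge D_l$, (2) therefore becomes
$$\hat x_l(t+1)=\big(1+O(\tfrac1n)\big)P_l\Big(\hat x_l(t)-c\big(1+O(\tfrac1n)\big)\nabla_lF(\hat x(t-D_l))\Big),\qquad l\in\mathcal Q, \tag{3}$$
$$\hat x_l(t+1)=\big(1-\tfrac{1-\alpha}{2n}+O(\tfrac1{n^2})\big)P_l\Big(\hat x_l(t)-\tfrac cn\big(1+O(\tfrac1n)\big)\nabla_lF(\hat x(t-D_l))\Big),\qquad l\notin\mathcal Q. \tag{4}$$
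In these variables, the step-size of the private layers does not diminish.

Let $\theta$ be one copy of the shared layers, and let $b=(b_1,\dots,b_S)$ collect the private layers of all data-groups. We identify $(\theta,b)$ with the stack in which group $s$ holds $(\theta,b_s)$. Let $M$ act as $M_l$ on private layer $l$. The *multi-task objective* is
$$J(\theta,b)=\sum_{s=1}^S\Psi_s(\theta,b_s)+\frac1{2c}\langle b,Mb\rangle+\frac{S(1-\alpha)}{4c}\|\theta\|^2 . \tag{5}$$
It contains a graph penalty on the private layers and weight decay on the shared layers. Neither term is present in the training problem.

## 4. Convergence analysis

We begin with a condition on the loss that the logistic and cross-entropy losses satisfy.

**Assumption 4.1.** There is $G>0$ such that, for every sample, $\|\xi\|\le G$, $\phi(0,\nu)\le G$, and $\phi(\cdot,\nu)$ is differentiable, convex, nonnegative and $G$-Lipschitz.

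Let $R_t=\max\{\|x_l(\tau)\|^2:\ 1\le l\le L,\ 0\le\tau\le t\}$. The next lemma replaces the usual assumption of bounded gradients.

**Lemma 4.2.** Under Assumption 4.1 and a common initialization, for every sequence of mini-batches,
$$\delta(t)\le C\eta_tR_t^{(L-1)/2},\qquad \Delta(t)\le C\eta_tR_t^{L-1},\qquad R_{t+1}\le R_t+C\eta_t\big(1+\eta_tR_t^{L-1}\big),$$
where $C$ depends only on $G,K,L,S,\gamma$.

*Proof.* See Appendix A.

### 4.1 The critical exponent

We say that the step-sizes are *$\varepsilon$-small* if $c\le\varepsilon$ and $\eta_0R_0^{L-1}\le\varepsilon$. The second condition says that the first step is small for the size of the initial weights.

**Theorem 4.3.** Let Assumption 4.1 hold and let the initialization be common. There is $\varepsilon>0$, depending only on $G,K,L,S,\gamma$, with the following property. If $\alpha\ge1-1/L$ and the step-sizes are $\varepsilon$-small, then for every sequence of mini-batches,
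$$\Delta(t)\le C\eta_t\Big(R_0+\sum_{\tau<t}\eta_\tau\Big)^{L-1}.$$
Hence $\Delta(t)=O(t^{L-1-L\alpha})$ for $\alpha<1$, and $\Delta(t)=O(t^{-1}\log^{L-1}t)$ for $\alpha=1$. In particular, the networks agree in the limit whenever $\alpha>1-1/L$.

*Proof.* See Appendix A.

To show that the exponent cannot be lowered, consider the following instance. The network is linear and has width one, and $\phi(p,\nu)=\log(1+e^{-\nu p})$. Data-group $s$ holds the single sample $(1,\nu_s)$. The labels $\nu\in\{-1,1\}^S$ satisfy $P_L\nu=\lambda\nu$ for some $\lambda\in(\frac12,1)$. For example, take a ring whose length is divisible by four, with edge weights equal to a number in $(0,\frac14)$, and labels $+,+,-,-,\dots$.

The initialization is common, with the first $L-1$ weights positive and the last weight zero. This point is a global minimizer of $\Psi$, with value $\log2$. Centralized gradient descent would never leave it.

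We say that a run *splits* if
$$\delta(t)\to0,\qquad \nabla\Psi(W^{avr}(t))=0\ \text{ for all }t,\qquad \Psi_s(W_s(t))\to0\ \text{ for all }s,$$
and nevertheless $\Delta(t)\to\infty$ and $\Psi(W_s(t))\to\infty$ for all $s$.

**Theorem 4.4.** Let $0<\alpha<1-1/L$ and $1\le K\le L$. In the instance above:

(a) For every $\varepsilon>0$, there is a run with $\varepsilon$-small step-sizes that splits.

(b) If also $\alpha\le\frac12$, then every run splits, whatever $c$, $t_0$ and the positive initial weights.

*Proof.* See Appendix B.

In a run that splits, the consensus error, the gradient at the average and the local training losses all indicate success. Yet the network held by each data-group becomes arbitrarily bad. Part (b) covers the schedule $c/\sqrt t$ for $L\ge3$, however small $c$ is. Part (a) covers the Robbins–Monro exponents $\frac12<\alpha<1-1/L$.

### 4.2 The exponents $1-m/L$

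The instance above has an exact symmetry and diverging outputs. We now turn to general networks and to runs that converge.

**Assumption 4.5.** The loss is twice continuously differentiable in the output, each data-group uses its full local gradient, and every $P_l$ is positive definite.

A run is *regular* if the following three conditions hold.

1. For each $l$, the direction $x_l(t)/\|x_l(t)\|$ converges to some $u_l$, and the weights $(u_l)_l$ are smooth.
2. The product $\prod_l\|x_l(t)\|$ converges to a positive number.
3. The relative step-sizes $\eta_t/\|x_l(t)\|^2$ are bounded for large $t$.

These conditions say that the networks settle, up to rescaling of their layers. They prescribe no rate of growth for any layer.

**Theorem 4.6.** Let Assumption 4.5 hold and consider a regular run. Let $\mathcal Q$ be the set of layers for which $u_l$ is not in consensus. If $\mathcal Q$ is empty, then $\Delta(t)\to0$. Otherwise,
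$$\alpha=1-\frac{|\mathcal Q|}{L},$$
and the rescaled weights $\hat x(t)$ converge to a critical point of $J$.

*Proof.* See Appendix C.

Thus every regular run ends in agreement unless $\alpha L$ is an integer. Under $c/\sqrt t$, a regular run has either no private layers or exactly $L/2$ of them. The graphs and the staleness do not affect this count.

The next theorem gives a converse, and here the staleness matters. Let $D=\max_{l\in\mathcal Q}D_l$.

**Theorem 4.7.** Let Assumption 4.5 hold, and let $\alpha=1-m/L$ with $m=|\mathcal Q|\in\{1,\dots,L-1\}$. Let $x^*=(\theta^*,b^*)$ be a smooth critical point of $J$ with positive definite Hessian. Suppose that $\|\nabla_b^2F(x^*)\|\le\varrho$ and
$$c\,\varrho\,(2D+1)<2. \tag{6}$$

(a) There are $\epsilon,T_*>0$, independent of $t_0$, with the following property. If $T\ge2K$, $T+t_0\ge T_*$, and $\|\hat x(t)-x^*\|\le\epsilon$ for $T-2K\le t\le T$, then $\hat x(t)\to x^*$ and $\delta(t)\to0$. No private layer of $x^*$ is in consensus. If $D=0$ and $t_0$ is large, this convergence occurs from a nonempty open set of initial weights.

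(b) Suppose also that $m=1$, that $\phi$ is convex in the output, and that either $\mathcal Q=\{L\}$ or the network is linear. Suppose that $\|\nabla_b^2F(\theta^*,b)\|\le\varrho$ for all $b$. Fix any value $b^0$ of the private layer. For all large $t_0$, every common initialization whose rescaled weights are sufficiently close to $(\theta^*,b^0)$ gives $\hat x(t)\to x^*$ and $\delta(t)\to0$. The limit networks $\mathcal A(\cdot,\theta^*,b_s^*)$ do not all agree on the training inputs.

*Proof.* See Appendix D.

With $\mathcal Q=\{L\}$, the method learns a shared body with personal heads, although it was designed to learn one network. The rescaled weights have the same limit if all modules are read at the same iteration, since this only shifts time by at most $K-1$.

## 5. Examples

We verify the hypotheses of Theorem 4.7 for linear networks of width one with the squared loss. Write $p$ for the product of the weights of a network.

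### 5.1 One private layer on an arbitrary graph

Let $\mathcal Q=\{j\}$, so that $\alpha=1-1/L$. Choose $z\in\mathbb R^S$ with $M_jz=\mu z$, $\mu>0$ and $\|z\|^2=S$. Let $\Psi_s=\frac12(p-z_s)^2$. Since $\sum_sz_s=0$, the global minimizers of $\Psi$ have $p=0$.

Put $\Lambda=\prod_{l\ne j}\theta_l$ and $h=c\Lambda^2$. For $\Lambda\neq0$, $J$ is a strongly convex quadratic in $b$. Its minimizer and minimum are
$$\Lambda b=\frac h{\mu+h}\,z,\qquad \min_bJ=\frac S2\Big(\frac\mu{\mu+h}+\frac1{2Lc}\sum_{l\ne j}\theta_l^2\Big).$$
In the variables $\log\theta_l^2$, the gradient of this minimum vanishes when all $\theta_l^2$ are equal and
$$2L\,\mu\,c^{L/(L-1)}\,h^{(L-2)/(L-1)}=(\mu+h)^2. \tag{7}$$
The Hessian there is a positive multiple of the $(L-1)\times(L-1)$ matrix $I-\frac{\mu-h}{\mu+h}\mathbf 1\mathbf 1^T$. Also $c\varrho=h$. Hence Theorem 4.7(b) applies for every $h$ with
$$\frac{L-2}{L}\,\mu<h<\frac2{2D_j+1},$$
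when $c$ is defined by (7). This interval is nonempty for the last layer if $\mu<2$, and for any layer if $\mu$ is small, as on a long ring. Data-group $s$ then converges to $p_s=\frac h{\mu+h}z_s$. For $L=2$, the schedule is $c/\sqrt{t+t_0}$ and the limit is
$$p_s=\Big(1-\frac{\sqrt\mu}{2c}\Big)z_s .$$

Averaging the weights at the end does not repair this in general. Change the losses to $\Psi_s=\frac12(1+\varepsilon z_s)(p-z_s)^2$ by scaling each input and target, with $\varepsilon\ne0$ small. The nondegenerate minimizer persists by the implicit function theorem, and so does (6). The global minimizers of $\Psi$ now have $p=\varepsilon$. Summing $\nabla_bJ=0$ over $s$ gives $\sum_s(1+\varepsilon z_s)(p_s-z_s)=0$, so
$$\frac1S\sum_sp_s-\varepsilon=-\frac\varepsilon S\sum_sz_sp_s\ne0 .$$
The product of the weights of $W^{avr}(t)$ converges to $\frac1S\sum_sp_s$, which is therefore not optimal. The product of its shared layers grows like $t^{(L-1)/(2L)}$. Consequently,
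$$\delta(t)\to0\qquad\text{and}\qquad\|\nabla\Psi(W^{avr}(t))\|\to\infty .$$
This occurs for an open set of common initializations. For $L\ge3$, the step-sizes satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. The global bounds on the gradient and its Lipschitz constant in Theorem 4.7 of Pham and Ahn therefore cannot both be dropped, even for a three-layer linear network.

### 5.2 Any number of private layers

Let $S=2$, let every $M_l$ have nonzero eigenvalue $\mu$, and let $\mathcal Q$ be any set of $m$ layers, $1\le m\le L-1$. The inputs are $1$, and the targets are $y_1$ and $(-1)^my_2$. Write private layer $l$ as $(\beta_{l,1},-\beta_{l,2})$, and put $q_s=\prod_{l\notin\mathcal Q}\theta_l\prod_{l\in\mathcal Q}\beta_{l,s}$. Then
$$J=\frac12\sum_s(q_s-y_s)^2+\frac\mu{4c}\sum_{l\in\mathcal Q}(\beta_{l,1}+\beta_{l,2})^2+\frac m{2Lc}\sum_{l\notin\mathcal Q}\theta_l^2 .$$
Given $\beta_1,\beta_2,c>0$, the positive point with $\beta_{l,s}=\beta_s$ is critical if we choose
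$$\theta_l^2=\frac{L\mu}{2m}(\beta_1+\beta_2)^2,\qquad y_s=q_s+\frac{\mu\beta_s(\beta_1+\beta_2)}{2cq_s}.$$
Take $\beta_1=\beta_2=1$ and $c=\mu/q_1^2$, so that $y_s=2q_s$. In logarithmic variables, the first sum in $J$ has zero Hessian at this point, and the other two sums together have a positive definite Hessian. Direct differentiation gives $c\nabla_b^2F=\mu I$. Thus Theorem 4.7(a) applies when $\mu(2D+1)<2$.

These conditions persist when $\beta_2$ is moved slightly away from $1$. Then $q_1\ne q_2$, and the two limit networks differ. Hence every exponent allowed by Theorem 4.6 occurs, and for $K=1$ it occurs from an open set of initial weights.

## 6. Conclusion

A vanishing consensus error does not imply that distributed copies of a DNN agree. Small step-sizes of order $t^{-\alpha}$ guarantee agreement when $\alpha>1-1/L$, and they do not when $\alpha<1-1/L$. A regular run that settles on different networks shares exactly $\alpha L$ layers and solves the stationarity equations of a multi-task problem. Agreement should therefore be monitored on outputs as well as on weights.

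The results concern networks without biases, normalization or weight decay. Theorem 4.3 allows arbitrary mini-batches, but the other theorems use exact local gradients, and Theorem 4.7 is local. We have not determined how much sampling noise the personalized limits tolerate, or how often they are reached from standard random initializations.

## Appendix A. Proofs of Lemma 4.2 and Theorem 4.3

**Proof of Lemma 4.2.** Convexity gives $-\langle p,\nabla\phi(p,\nu)\rangle\le\phi(0,\nu)-\phi(p,\nu)\le G$. By (1), for $0\le\tau\le t$,
$$-\langle x_l(\tau),g_l(\tau)\rangle\le SG,\qquad \|g_l(\tau)\|\le CR_t^{(L-1)/2}. \tag{8}$$
We have $\delta_l(0)=0$ and
$$\delta_l(t+1)=\big(P_l-\tfrac1S\mathbf 1\mathbf 1^T\big)\big(\delta_l(t)-\eta_{l,t}g_l(t-D_l)\big).$$
Using $\eta_\tau\le(1+t-\tau)\eta_t$, we obtain
$$\|\delta_l(t)\|\le CR_t^{(L-1)/2}\sum_{\tau<t}\gamma^{t-\tau}\eta_\tau\le C\eta_tR_t^{(L-1)/2}.$$
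Replacing the layers of $W_s(t)$ by those of $W_r(t)$, one at a time, gives $\Delta(t)\le2L\,\delta(t)R_t^{(L-1)/2}$. This proves the first two bounds.

Next, $x_l(\tau+1)-x_l(\tau)=(P_l-I)\delta_l(\tau)-\eta_{l,\tau}P_lg_l(\tau-D_l)$. Summing $D_l<2K$ increments shows that, for $t\ge D_l$,
$$\|x_l(t)-x_l(t-D_l)\|\le C\eta_tR_t^{(L-1)/2}.$$
With (8), this gives $-\langle x_l(t),g_l(t-D_l)\rangle\le SG+C\eta_tR_t^{L-1}$. The same inequality is trivial for $t<D_l$. Since $\|P_l\|\le1$,
$$\|x_l(t+1)\|^2\le\|x_l(t)-\eta_{l,t}g_l(t-D_l)\|^2\le R_t+2SG\eta_t+C\eta_t^2R_t^{L-1}.$$
This proves the third bound. ∎

**Proof of Theorem 4.3.** Let $C_1$ be the constant of Lemma 4.2. We show by induction that $\eta_tR_t^{L-1}\le1$. If this holds before time $t$, then
$$R_t\le R_0+2C_1\sum_{\tau<t}\eta_\tau. \tag{9}$$
Since $\alpha\ge1-1/L$, we have $\eta_t\le cn^{-(L-1)/L}$ and $\sum_{\tau<t}\eta_\tau\le cLn^{1/L}$. Therefore
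$$\eta_t^{1/(L-1)}R_t\le\big(\eta_0R_0^{L-1}\big)^{1/(L-1)}+2C_1L\,c^{L/(L-1)}\le\varepsilon^{1/(L-1)}+2C_1L\,\varepsilon^{L/(L-1)}.$$
The right side is at most one for small $\varepsilon$, which closes the induction. Substituting (9) into the second bound of Lemma 4.2 proves the theorem. ∎

## Appendix B. Proof of Theorem 4.4

**Step 1: reduction.** Put $\psi(p)=1/(1+e^p)$ and $\eta'_t=\eta_{t+K-1}$. By induction, $x_l(t)=a_l(t)\mathbf 1$ for $l<L$, and $x_L(t)=b_t\nu$, with $a_l(t)>0$ and $b_t\ge0$. To write the recursion, set
$$\Lambda_t=\prod_{l<L}a_l(t),\qquad p_t=\Lambda_tb_t,\qquad h_t=\eta'_t\Lambda_t^2,\qquad v_t=\eta'_t\Lambda_t\psi(p_t).$$
Then (2) becomes
$$b_{t+1}=\lambda(b_t+v_t),\qquad a_l(t+1)=a_l(t)+\eta_{l,t}\frac{p_\tau\psi(p_\tau)}{a_l(\tau)},\quad\tau=t-D_l, \tag{10}$$
where the last increment is zero for $\tau<0$.

Each $a_l$ is nondecreasing, and $\eta_{l,t}\ge\eta'_\tau/K$. Thus $a_l(t+1)^2\ge a_l(t)^2+\frac2Kb_\tau v_\tau$. With $A_t=\min_{l<L}a_l(t)^2$, we obtain for $t>T$
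$$A_t\ge A_T+\frac2K\sum_{\tau=T+1}^{t-2K}b_\tau v_\tau,\qquad\Lambda_t^2\ge A_t^{L-1}. \tag{11}$$

**Step 2: the run splits if $h_t\to\infty$.** Let $r_t=\Lambda_{t+1}/\Lambda_t\ge1$. For $p\ge0$ and $h>0$,
$$p+h\psi(p)\ge p+\tfrac h2e^{-p}\ge1+\log(h/2)\ge\log h .$$
Hence $p_{t+1}=\lambda r_t\big(p_t+h_t\psi(p_t)\big)\ge\lambda r_t\log h_t$, and so $p_t\to\infty$.

Once $\lambda\log h_t\ge1$, the function $r\mapsto rh_t^{-\lambda r}$ decreases on $[1,\infty)$. Therefore
$$v_{t+1}\le\eta'_t\,r_t\Lambda_t\,e^{-p_{t+1}}\le\sqrt{\eta'_th_t}\;r_th_t^{-\lambda r_t}\le\sqrt{\eta'_t}\;h_t^{1/2-\lambda}\to0 .$$
By (10), $b_t\to0$, so $\delta(t)=\sqrt S\,b_t\to0$.

Since $\lambda\ne1$, the labels sum to zero. The last layer of $W^{avr}(t)$ is thus zero, which makes it a global minimizer of $\Psi$. Finally, $\Delta(t)=2p_t$, $\Psi_s(W_s(t))=\log(1+e^{-p_t})$ and $\Psi(W_s(t))\ge p_t/2$. The run splits.

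**Step 3: a criterion for $h_t\to\infty$.** Fix $\epsilon\in(0,1]$. We claim that there is $T_*$, depending only on $\epsilon,c,\alpha,\lambda,K,L$, such that $h_t\to\infty$ whenever $h_T\ge\epsilon$ for some $T$ with $N:=T+t_0\ge T_*$.

Since $\Lambda_t$ is nondecreasing, $h_t\ge\epsilon/3$ for $N\le n\le3N$. Now let $n>3N$, and assume inductively that $h_\tau\ge\epsilon/3$ for $T\le\tau<t$. For $p\ge0$, we have $p+h\psi(p)\ge\frac14\min(h,1)$, because $\psi(1)>\frac14$. Together with (10), this gives
$$\beta:=\frac{\lambda\epsilon}{12\Lambda_t}\le b_\tau\le\frac{c\,\Lambda_t}{1-\lambda},\qquad T<\tau\le t .$$
For these $\tau$,
$$b_\tau v_\tau\ge\beta^2\,\frac{v_\tau}{b_\tau}\ge\beta^2\log\Big(1+\frac{v_\tau}{b_\tau}\Big)=\beta^2\log\frac{b_{\tau+1}}{\lambda b_\tau}.$$
For large $T_*$, the sum in (11) has at least $n/2$ terms. Telescoping yields
$$A_t\ge\frac{2\beta^2}K\Big(\frac n2\log\frac1\lambda-\log\frac{12c\,\Lambda_t^2}{\lambda(1-\lambda)\epsilon}\Big).$$

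If $\Lambda_t^2<n$, then for large $T_*$ the second logarithm is at most half of the first term. In this case $A_t\ge c_1n/\Lambda_t^2$, and (11) gives $\Lambda_t^2\ge(c_1n)^{1-1/L}$. Otherwise $\Lambda_t^2\ge n$. In both cases,
$$h_t\ge c_2\,n^{1-1/L-\alpha},$$
where $c_1,c_2>0$ depend only on the listed parameters. The exponent is positive, so $h_t\ge\epsilon/3$ for large $T_*$. This closes the induction and proves the claim.

**Step 4: part (a).** We may assume $\varepsilon\le1$. Take $c=\varepsilon$ and $\epsilon=\varepsilon/(KS^{L-1})$, and then take $t_0\ge T_*$. Give the first $L-1$ layers a common initial value for which $\eta_0R_0^{L-1}=\varepsilon$. The step-sizes are $\varepsilon$-small and $h_0\ge\epsilon$. Steps 3 and 2 apply.

**Step 5: part (b).** If $h_t\ge1$ for infinitely many $t$, then Steps 3 and 2 apply. Otherwise $h_t$ is bounded, and we derive a contradiction. By (10),
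$$p_t\le\Lambda_t^2\sum_{\tau<t}\lambda^{t-\tau}\eta'_\tau\le Ch_t .$$
So $p_t$ is bounded, and $v_t\ge c_3\eta'_t\Lambda_t$ for some $c_3>0$. Since $b_\tau\ge\lambda v_{\tau-1}$, (11) gives, for large $T$,
$$A_{2T}\ge A_T+c_4T^{1-2\alpha}A_T^{L-1},\qquad c_4>0 .$$
As $\alpha\le\frac12$, this implies $A_T\to\infty$. Moreover, $\alpha<1-1/L$ means that either $\alpha<\frac12$ or $L\ge3$. Thus $A_{2T}/A_T\to\infty$, and $A_T$ grows faster than every power of $T$. This contradicts $A_T^{L-1}\le h_T/\eta'_T=O(T^\alpha)$. ∎

## Appendix C. Proof of Theorem 4.6

Write $r_l(t)=\|x_l(t)\|$. Rescale the layers of $x(t)$ to have equal norms, without changing the networks. By regularity, the result converges to a smooth point. If $\mathcal Q$ is empty, this point is in consensus, so $\Delta(t)\to0$.

Suppose that $m=|\mathcal Q|\ge1$. By homogeneity and continuity of the gradient, $r_l(t)g_l(t)$ converges for each $l$. By (1), there is one number $\Pi$ such that
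$$r_l(t)\,\langle u_l,g_l(t)\rangle\to-\Pi\qquad\text{for every }l. \tag{12}$$

**Private layers.** Let $l\in\mathcal Q$. Put $e=\langle u_l,M_lu_l\rangle>0$ and $q(t)=r_l(t)/\sqrt{\eta_t}$. By regularity, $q$ is eventually bounded away from zero. Multiply (2) by $P_l^{-1}$, take the inner product with $u_l$, and use (12):
$$(1+e+o(1))\,q(t+1)=(1+o(1))\,q(t)+\frac{\Pi+o(1)}{q(t-D_l)}.$$
Eventually $q(t+1)\le q(t)/(1+e/2)+C$, so $q$ is bounded. Hence
$$(1+e)\,q(t+1)=q(t)+\frac\Pi{q(t-D_l)}+o(1). \tag{13}$$

Let $U$ and $V$ be the upper and lower limits of $q$, so that $0<V\le U<\infty$. If $\Pi\le0$, then (13) gives $(1+e)U\le U$, which is impossible. So $\Pi>0$. Taking upper and lower limits in (13) gives $eU\le\Pi/V$ and $eV\ge\Pi/U$. Thus $eUV=\Pi$.

Choose $t_i\to\infty$ with $q(t_i+1)\to U$. The first two terms on the right of (13) have upper limits at most $U$ and $\Pi/V=eU$. Their sum tends to $(1+e)U$ along $t_i$, so
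$$q(t_i)\to U\qquad\text{and}\qquad q(t_i-D_l)\to V .$$
Repeating the first conclusion gives $q(t_i-j)\to U$ for every fixed $j\ge0$. Taking $j=D_l$ shows that $U=V$. We conclude that
$$r_l(t)^2\sim\frac\Pi e\,\eta_t. \tag{14}$$

**Shared layers.** Let $l\notin\mathcal Q$, and put $\rho(t)=\langle u_l,x_l(t)\rangle\sim r_l(t)$. Since $P_lu_l=u_l$, equations (2) and (12) give
$$\rho(t+1)=\rho(t)+\frac{(\Pi+o(1))\,\eta_t}{\rho(t-D_l)}.$$
As $\Pi>0$, the sequence $\rho$ is eventually positive and increasing, and its increments tend to zero. Therefore $\rho(t-D_l)/\rho(t)\to1$ and $\rho(t+1)^2-\rho(t)^2=(2\Pi+o(1))\eta_t$. This gives
$$r_l(t)^2\sim2\Pi\sum_{\tau<t}\eta_\tau. \tag{15}$$

**The exponent and the limit.** By (14) and (15), $\prod_lr_l(t)^2$ has order $t^{L-m-L\alpha}$ if $\alpha<1$. It tends to zero if $\alpha=1$. Regularity therefore forces $\alpha=1-m/L$, and $m<L$ because $\alpha>0$.

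The same asymptotics show that each $\hat x_l(t)$ converges to a positive multiple of $u_l$. The limit is a smooth point of the form $(\theta^*,b^*)$. Passing to the limit in (3) gives $Mb^*+c\nabla_bF(\theta^*,b^*)=0$, that is, $\nabla_bJ(\theta^*,b^*)=0$.

Let $\bar\theta_t$ be the average over $s$ of the rescaled shared layers. Averaging (4) gives
$$\bar\theta_{t+1}-\bar\theta_t=-\frac c{Sn}\big(\nabla_\theta J(\theta^*,b^*)+o(1)\big).$$
Since $\bar\theta_t$ converges and $\sum1/n=\infty$, we get $\nabla_\theta J(\theta^*,b^*)=0$. ∎

## Appendix D. Proof of Theorem 4.7

**Step 1: setting.** Choose $\varrho'>\varrho$ that still satisfies (6). Let $\mathcal U$ be the set of stacks with $\|b-b^*\|\le r$ and $\|\theta_s-\theta^*\|\le r$ for all $s$. Take $r$ so small that all points of $\mathcal U$ are smooth, $\|\nabla_b^2F\|\le\varrho'$ on $\mathcal U$, and $J$ is strongly convex there. Constants below do not depend on $\epsilon$, $T$ or $t_0$.

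Let $\theta_s(t)$ and $b(t)$ denote the shared and private parts of $\hat x(t)$. Define
$$\bar\theta_t=\frac1S\sum_s\theta_s(t),\qquad y_t=(\bar\theta_t,b(t)),\qquad d_t=b(t+1)-b(t),$$
$$Z_t=\sum_{i=0}^{2K}\|d_{t-i}\|^2,\qquad \zeta_t=\frac1n+\epsilon\gamma^{t-T}.$$
Note that $\gamma>0$ by Assumption 4.5. In Steps 2 and 3, we assume that $t\ge T$ and that the iterates from time $T-2K$ to time $t+1$ lie in $\mathcal U$.

**Step 2: the increments.** By (4), each step multiplies the consensus error of the rescaled shared layers by at most $\gamma$ and adds $O(1/n)$. Their average moves by $O(1/n)$. Together with the hypothesis on the initial window, this gives
$$\|\theta_s(t-i)-\bar\theta_t\|\le C\zeta_t,\qquad0\le i\le2K. \tag{16}$$
Multiply (3) by $P_l^{-1}=I+M_l$, and average (4) over $s$. Using (16), we obtain
$$(I+M)\,d_t=-c\nabla_bJ(y_t)+c\,w_t+O(\zeta_t), \tag{17}$$
$$\bar\theta_{t+1}-\bar\theta_t=-\frac c{Sn}\Big(\nabla_\theta J(y_t)+O\big(\sqrt{Z_t}+\zeta_t\big)\Big). \tag{18}$$
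Here the block of $w_t$ for private layer $l$ is $\nabla_lF(\bar\theta_t,b(t))-\nabla_lF(\bar\theta_t,b(t-D_l))$.

Let $Q_i$ be the coordinate projection onto the private layers with $D_l\ge i$. Then
$$w_t=\sum_{i=1}^DQ_i\Big(\nabla_bF(\bar\theta_t,b(t-i+1))-\nabla_bF(\bar\theta_t,b(t-i))\Big),$$
so $\|w_t\|\le\varrho'\sum_{i=1}^D\|d_{t-i}\|$.

**Step 3: a Lyapunov function.** First change $b$ with $\bar\theta_t$ fixed. Taylor's theorem and (17) give
$$
\begin{aligned}
J(\bar\theta_t,b(t+1))-J(y_t)&\le\langle\nabla_bJ(y_t),d_t\rangle+\frac{\varrho'}2\|d_t\|^2+\frac1{2c}\langle d_t,Md_t\rangle\\
&\le-\Big(\frac1c-\frac{\varrho'(D+1)}2\Big)\|d_t\|^2+\frac{\varrho'}2\sum_{i=1}^D\|d_{t-i}\|^2+C\zeta_t\|d_t\| .
\end{aligned}\tag{19}
$$
Then change $\theta$. By (18), and since $\|\bar\theta_{t+1}-\bar\theta_t\|\le C/n$,
$$J(y_{t+1})-J(\bar\theta_t,b(t+1))\le-\frac c{Sn}\|\nabla_\theta J(y_t)\|^2+C\zeta_t\big(\sqrt{Z_t}+\zeta_t\big). \tag{20}$$

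Define $\kappa>0$ by $(2K+1)\kappa=\frac1c-\frac{\varrho'}2(2D+1)$, and set
$$E_t=J(y_t)-J(x^*)+\sum_{i=1}^{2K}\Big(\frac{\varrho'}2\max(D+1-i,0)+\kappa(2K+1-i)\Big)\|d_{t-i}\|^2 .$$
From time $t$ to time $t+1$, the last sum changes by
$$\Big(\frac{\varrho'D}2+2K\kappa\Big)\|d_t\|^2-\frac{\varrho'}2\sum_{i=1}^D\|d_{t-i}\|^2-\kappa\sum_{i=1}^{2K}\|d_{t-i}\|^2 .$$
Add this to (19) and (20). The quadratic terms in the increments combine to $-\kappa Z_t$. Young's inequality then yields
$$E_{t+1}\le E_t-\frac\kappa2Z_t-\frac c{Sn}\|\nabla_\theta J(y_t)\|^2+C\zeta_t^2. \tag{21}$$

**Step 4: trapping and convergence.** The point $x^*$ is stationary for (3) and (4) in the limit $n\to\infty$. We can therefore choose a smaller neighborhood $\mathcal U'$ of $x^*$ such that, for large $n$, a history of $2K+1$ iterates in $\mathcal U'$ is followed by an iterate in $\mathcal U$.

Suppose that the iterates from time $T-2K$ to time $t$ lie in $\mathcal U'$. Then (21) holds up to time $t$, and
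$$E_{t+1}\le E_T+C\sum_{\tau\ge T}\zeta_\tau^2\le C\big(\epsilon^2+1/T_*\big).$$
Strong convexity and (16) give $\|\hat x(t+1)-x^*\|\le C(\epsilon+T_*^{-1/2})$. For small $\epsilon$ and large $T_*$, this places $\hat x(t+1)$ in $\mathcal U'$. By induction, the run never leaves $\mathcal U'$.

By (17), $\|\nabla_bJ(y_t)\|^2\le C(Z_t+\zeta_t^2)$. Strong convexity gives $J(y_t)-J(x^*)\le C\|\nabla J(y_t)\|^2$. Hence
$$E_t\le C\big(Z_t+\|\nabla_\theta J(y_t)\|^2+\zeta_t^2\big).$$
Thus (21) implies $E_{t+1}\le(1-\kappa'/n)E_t+C\zeta_t^2$ for some $\kappa'\in(0,1)$. Since $\sum1/n=\infty$ and $\sum\zeta_t^2<\infty$, we get $E_t\to0$. With (16), this gives $\hat x(t)\to x^*$.

In the original variables, the consensus error is $O(n^{-\alpha/2})$ in the private layers and $O(n^{(1-\alpha)/2}\zeta_t)$ in the shared layers. So $\delta(t)\to0$.

**Step 5: the rest of part (a).** Let $l$ be private and $j$ shared. Combining $\nabla J(x^*)=0$ with (1) gives
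$$\langle x_l^*,M_lx_l^*\rangle=\frac{S(1-\alpha)}2\|\theta_j^*\|^2. \tag{22}$$
If $\theta_j^*=0$, every output would vanish for all $b$. Then $J(\theta^*,\cdot)$ would be constant along consensus directions, contrary to the positive definite Hessian. So (22) is positive, and layer $l$ is not in consensus.

If $D=0$, the private layers have no start-up phase with zero gradients. As $\hat x(0)\to x^*$ and $t_0\to\infty$, the iterates $\hat x(0),\dots,\hat x(2K)$ all tend to $x^*$. The window condition therefore holds with $T=2K$ on an open set of values of $x(0)$. Finally, $x_l(0)$ is obtained from the initial weights by the invertible matrix $P_l^{k(l)-1}$.

**Step 6: part (b).** Under the additional hypotheses, every point $(\theta^*,b)$ is smooth and $J(\theta^*,\cdot)$ is convex. Its unique minimizer is $b^*$.

Let $t_0\to\infty$, and let the rescaled common initialization tend to $(\theta^*,b^0)$. On every fixed finite time interval, the rescaled iterates converge to those of the recursion with $\theta\equiv\theta^*$ and
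$$b(0)=\dots=b(D)=\mathbf 1\otimes b^0,\qquad b(t+1)=P_l\big(b(t)-c\nabla_bF(\theta^*,b(t-D))\big)\quad(t\ge D),$$
where $\mathcal Q=\{l\}$.

For this recursion, (17) and (19) hold globally for $t\ge D$, with $\zeta_t=0$. Summing (19) gives $\sum_t\|d_t\|^2<\infty$, and then (17) gives $\nabla_bJ(\theta^*,b(t))\to0$. A convex function with a nondegenerate minimizer has its gradient bounded away from zero outside every neighborhood of that minimizer. Hence $b(t)\to b^*$.

Fix $T\ge2K$ such that this recursion is within $\epsilon/2$ of $x^*$ from time $T-2K$ to time $T$. For large $t_0$ and nearby initializations, the actual run is within $\epsilon$ on the same window, and part (a) applies.

Suppose finally that the limit networks agreed on all training inputs. Replacing every $b_s^*$ by $b_1^*$ would leave the loss terms in (5) unchanged. It would also remove the graph penalty, which is positive by (22). This contradicts the minimality of $b^*$. ∎
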